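# Line limits in electric vehicle charging games: The worst-case asymptotic price of anarchy on radial networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deori, Margellos and Prandini showed that, under affine prices, the price of anarchy of the charging game played by an i.i.d. fleet of plug-in electric vehicles (PEVs) tends to one almost surely. We determine how much of this result survives on a radial distribution network. The line limits are time-invariant and proportional to the fleet size, and all generalized Nash equilibria are admitted. For networks with $n$ leaves and price coefficients within a factor $\rho$ of each other, the worst limiting price of anarchy, over all horizons, limits and fleet distributions, equals a constant $\kappa(n,\rho)$ given by a max–min formula in four scalar variables. We have $\kappa(1,1)=4$, and $\kappa(n,\rho)\sim\frac43(n\rho)^{4/3}$ as $n\rho\to\infty$. If the price coefficient is constant and each vehicle has a constant rate limit over a single plug-in interval, the worst case is at most $16$ for every $n$ and at least $3+2\sqrt2$ for $n\ge2$. It is exactly $4$ if, in addition, all intervals start together.

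## 1 Introduction

A large PEV fleet can be coordinated through a price that increases with total demand [9]. For affine prices, Deori, Margellos and Prandini [4] proved that the resulting game has a unique Nash equilibrium, which minimizes an auxiliary program. They also proved that, if the vehicles' constraints are drawn independently from a fixed distribution, the ratio of the equilibrium cost to the optimal cost tends to one almost surely. Paccagnan, Parise and Lygeros [11] extended asymptotic efficiency to general convex local constraints and to monomial prices, and Jacquot et al. [7] gave bounds for finite populations. In these works vehicles interact only through the price. Including a distribution network is listed as future work in [4].

Line limits are shared constraints, so the game generally has many equilibria [12]. Paccagnan et al. [10] analysed large populations under such constraints, with convergence bounds for *variational* equilibria, at which all agents face the same multiplier for a saturated line. Other equilibria arise when no congestion price is charged and a vehicle may keep the capacity it occupies. Their selection on fairness grounds is studied in [5].

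General results on the efficiency of these other equilibria are negative. Correa, Schulz and Stier-Moses [3] showed that the worst equilibrium of a capacitated routing game can be arbitrarily inefficient. Kulkarni [8] showed the same for games with a shared resource. These examples do not settle the charging game, in which the same lines are used at every time slot. To our knowledge, no tight bound over all of its equilibria was known.

We keep the pay-offs, social cost and random heterogeneity of [4], and add a radial network with time-invariant line limits proportional to the fleet size. Our contributions are the following.

(1) For networks with $n$ leaves and price coefficients in $[1,\rho]$, the limiting price of anarchy is almost surely at most a constant $\kappa(n,\rho)$, whatever the horizon and the number of lines (Theorem 1). No smaller constant is valid (Theorem 2). We have $\kappa(1,1)=4$, and $\kappa(n,\rho)\sim\frac43(n\rho)^{4/3}$ as $n\rho\to\infty$ (Proposition 2). Thus the conclusion of [4, Theorem 2] fails already on one feeder, and the worst loss is superlinear in the number of feeders.

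(2) Suppose that the price coefficient is constant and each vehicle has a constant rate limit over one plug-in interval. Then the limiting price of anarchy is at most $16$ on every radial network, and at most $4$ if all intervals start together (Theorem 3). The value $4$ is tight. Without a common start, two feeders suffice to approach $3+2\sqrt2$ (Theorem 4).

Our upper bounds follow the general pattern of smoothness arguments [13], and layered instances are a standard source of lower bounds in load balancing [2]. The nested intervals of Section 4, and the distinction between moves to earlier and to later slots, come from the analysis of average rate speed scaling [14, 1].

Section 2 formulates the problem. Section 3 determines the worst-case limiting price of anarchy. Section 4 treats plug-in intervals, and Section 5 lists open questions.

## 2 Electric vehicle charging control problem with line limits

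### 2.1 Cooperative set-up

Let $I=\{1,\dots,m\}$ be the set of vehicles and $H$ a set of $h$ consecutive time slots. The network is a tree rooted at the substation, with $n\ge1$ leaves, and its edges are called lines. Vehicle $i$ is connected at a node $v^i$. It is *behind* line $e$ if $e$ lies on the path from the root to $v^i$. Let $I_e$ be the set of vehicles behind $e$, and $n_e\ge1$ the number of leaves behind $e$.

Let $x^{it}$ be the charging rate of vehicle $i$ at slot $t$. The feasible set $\mathcal X$ is defined by

$$
\sum_{t\in H}x^{it}=\gamma^i,\qquad \underline x^{it}\le x^{it}\le\overline x^{it}\qquad\text{for all } i,t, \tag{1}
$$

$$
\sum_{i\in I_e}x^{it}\le C_e\qquad\text{for all } e,t. \tag{2}
$$

Only (2) is added to the model of [4]. With non-PEV demand $x^{0t}\ge0$ located at the root, the total load, the price and the social cost are

$$
\sigma^t(x)=x^{0t}+\sum_{i\in I}x^{it},\qquad \lambda^t(x)=p^t\sigma^t(x),\qquad F(x)=\sum_{t\in H}p^t\sigma^t(x)^2 .
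$$

The cooperative problem is to minimize $F$ over $\mathcal X$. Its value is denoted by $F^\star$.

**Assumption 1.** a) We have $\gamma^i>0$, $0\le\underline x^{it}\le\overline x^{it}<\infty$ and $0<C_e<\infty$, and $\mathcal X$ is nonempty. b) For all $t$, $p^t\in[1,\rho]$.

Part b) is a normalization of positive price coefficients. Put $\Gamma=\max_i\gamma^i$ and $D=\sum_i\gamma^i$. By the Cauchy–Schwarz inequality,

$$
F^\star\ge D^2/h. \tag{3}
$$

**Assumption 2.** The tree, the horizon and the coefficients $p^t$ do not depend on $m$, while $C_e=mc_e$ and $x^{0t}=m\hat x^{0t}$ for constants $c_e,\hat x^{0t}$. The vectors $(\gamma^i,\underline x^i,\overline x^i,v^i)$, $i\ge1$, are i.i.d., with $\mathbb E[(\gamma^1)^2]<\infty$. Almost surely, Assumption 1 holds for all large $m$.

We call such a sequence of problems a *random fleet*. Since $\Gamma^2\le\sum_i(\gamma^i)^2$, the strong law of large numbers gives

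$$
\lim_{m\to\infty}\Gamma/D=0\qquad(\mathbb P\text{-a.s.}). \tag{4}
$$

### 2.2 Non-cooperative set-up

Vehicle $i$ minimizes its bill $f(x^i,x^{-i})=\sum_t x^{it}\lambda^t(x)$, using the line capacity left by the other vehicles.

**Definition 1.** The set $N$ of (generalized) Nash equilibria consists of those $x\in\mathcal X$ such that $f(x^i,x^{-i})\le f(\zeta^i,x^{-i})$ for every $i$ and every $\zeta^i$ with $(\zeta^i,x^{-i})\in\mathcal X$. The price of anarchy is

$$
\mathrm{PoA}_m=\sup_{x\in N}F(x)/F^\star .
$$

Given $x$, a line is *saturated* at $t$ if (2) holds with equality. A vehicle is *blocked* at $t$ if it is behind a line that is saturated at $t$.

## 3 Nash equilibria versus social optima

### 3.1 Nash equilibria and the auxiliary problem

The argument of [4] still produces one efficient equilibrium. We record it together with the only equilibrium property used in our upper bounds.

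**Proposition 1.** Consider Assumption 1, and let $F_a(x)=\sum_{i,t}p^t(x^{it})^2$.

a) The minimizer $x_a$ of $F+F_a$ over $\mathcal X$ belongs to $N$, and $F(x_a)\le F^\star+\rho\Gamma D$.

b) Let $x\in N$. Suppose that $x^{it}>\underline x^{it}$, that $x^{it'}<\overline x^{it'}$, and that $i$ is not blocked at $t'$. Then $\lambda^t(x)\le\lambda^{t'}(x)+\rho\Gamma$.

**Proof.** a) The function $F+F_a-2f(x^i,x^{-i})$ does not depend on $x^i$, so $x_a\in N$. Moreover, $0\le F_a\le\rho\sum_i(\gamma^i)^2\le\rho\Gamma D$ on $\mathcal X$. Comparing $x_a$ with a social optimum gives the bound.

b) A small shift of the demand of $i$ from $t$ to $t'$ is feasible. Since $\partial f/\partial x^{it}=\lambda^t+p^tx^{it}$, optimality of $x^i$ gives

$$
\lambda^t\le\lambda^t+p^tx^{it}\le\lambda^{t'}+p^{t'}x^{it'}\le\lambda^{t'}+\rho\Gamma. \qquad\square
$$

By (3) and (4), the best equilibrium of a random fleet remains asymptotically optimal. The rest of the paper concerns the worst one.

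To compare $x\in N$ with $y\in\mathcal X$, we use *transfers* $\xi^{itt'}\ge0$ satisfying

$$
\sum_{t'}\xi^{itt'}=x^{it},\qquad \sum_t\xi^{itt'}=y^{it'},\qquad \xi^{itt}=\min\{x^{it},y^{it}\}.
$$

They exist because $x^i$ and $y^i$ have the same sum. For $t\ne t'$,

$$
\xi^{itt'}>0\ \Longrightarrow\ x^{it}>y^{it}\ge\underline x^{it}\ \text{ and }\ x^{it'}<y^{it'}\le\overline x^{it'}. \tag{5}
$$

### 3.2 Price of anarchy: upper bound

For $r\in[1,\rho]$, $s\in[1/n,1]$ and $\alpha,\beta>0$, define

$$
\varphi_{r,s}(z)=\max\{1-nrz,\ s-rz,\ 0\},\qquad z\ge0,
$$

$$
G(\alpha,\beta;r,s)=\beta\int_0^{\alpha/\beta}\varphi_{r,s}(z)\,dz-\frac14\max\Big\{\alpha,\frac{\beta s}{r}\Big\}^2 .
$$

The pair $(r,s)$ describes a slot with price coefficient $r$ in which one feeder carries a share $s$ of the load. The constant $\kappa(n,\rho)$ is defined by

$$
\frac1{\kappa(n,\rho)}=\max_{\alpha,\beta>0}g(\alpha,\beta),\qquad g(\alpha,\beta)=\min_{r\in[1,\rho],\ s\in[1/n,1]}G(\alpha,\beta;r,s). \tag{6}
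$$

**Proposition 2.** The maximum in (6) is positive and attained, and every maximizer has $\alpha,\beta<2$. Moreover, $\kappa(1,1)=4$,

$$
\kappa(n,\rho)\ge\tfrac43(n\rho)^{4/3},\qquad\text{and}\qquad\lim_{n\rho\to\infty}\frac{\kappa(n,\rho)}{(n\rho)^{4/3}}=\frac43 .
$$

**Proof.** Put $\nu=n\rho$. The function $g$ is continuous. Since $\varphi_{r,s}(z)\ge(1-\nu z)_+$, we have $g(\alpha,\alpha)\ge\alpha/(2\nu)-\alpha^2/4$, which is positive for small $\alpha$. Taking $r=s=1$ gives

$$
g(\alpha,\beta)\le\min\{\alpha,\beta/2\}-\tfrac14\max\{\alpha,\beta\}^2\le\tfrac14. \tag{7}
$$

Hence the positive superlevel sets of $g$ are compact subsets of $(0,2)^2$, which proves the first sentence. For $\nu=1$ we have $g(1,1)=1/4$, so $\kappa(1,1)=4$.

At a maximizer, (7) gives $\alpha\ge\beta^2/4$. Taking $r=\rho$ and $s=1/n$, we obtain

$$
\frac1{\kappa(n,\rho)}\le\frac\beta{2\nu}-\frac{\alpha^2}4\le\frac\beta{2\nu}-\frac{\beta^4}{64}\le\frac34\nu^{-4/3}.
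$$

Conversely, let $\nu\ge3$ and choose

$$
a=\tfrac12\nu^{-1/3}>1/\nu,\qquad \beta=\frac{4(a-1/\nu)}{1+a},\qquad \alpha=a\beta .
$$

Write $S=s/r\le1$. Since $\varphi_{r,s}(z)\ge\max\{1-\nu z,S-z,0\}$,

$$
\beta\int_0^a\varphi_{r,s}(z)\,dz\ge\frac\beta{2\nu}+\beta(a-1/\nu)(S-a)_+ .
$$

On the other hand,

$$
\frac{\beta^2}4\max\{a,S\}^2\le\frac{\beta^2a^2}4+\frac{\beta^2(1+a)}4(S-a)_+ .
$$

The two terms containing $(S-a)_+$ are equal. Thus $g(\alpha,\beta)\ge\beta/(2\nu)-\beta^2a^2/4=(\frac34+o(1))\nu^{-4/3}$. $\square$

**Theorem 1.** Under Assumption 1, every $x\in N$ satisfies

$$
F(x)\le\kappa(n,\rho)\,\big(F^\star+2\rho\Gamma D\big). \tag{8}
$$

Under Assumption 2, therefore, $\limsup_{m\to\infty}\mathrm{PoA}_m\le\kappa(n,\rho)$ ($\mathbb P$-a.s.).

**Proof.** Fix $x\in N$ and $y\in\mathcal X$, and write $\sigma^t=\sigma^t(x)$, $\lambda^t=\lambda^t(x)$. Let $(\alpha,\beta)$ attain (6). Define

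$$
z^i=\min_{e:\ i\in I_e}\frac{C_e}{n_e},\qquad S^t=\max\{z^i:\ i\text{ is blocked at }t\}.
$$

Here $z^i=\infty$ for a vehicle at the root, and $S^t=0$ if no vehicle is blocked at $t$.

1) *Distribution of the load.* We claim that, for all $z\ge0$,

$$
Q^t(z):=x^{0t}+\sum_{i:\ z^i>z}x^{it}\ \ge\ \max\{\sigma^t-nz,\ S^t-z,\ 0\}. \tag{9}
$$

Call a line *thin* if $C_e\le n_ez$. Then $z^i\le z$ exactly when $i$ is behind a thin line. The thin lines that have no thin line upstream have disjoint sets of leaves behind them. Together they carry at most $nz$, so $Q^t(z)\ge\sigma^t-nz$.

Now let $z<S^t$. Choose a blocked vehicle $i$ with $z^i=S^t$, and a saturated line $e$ with $i\in I_e$. The line $e$ and all lines upstream of it lie on the path of $i$, so none of them is thin. Every $i'\in I_e$ with $z^{i'}\le z$ is therefore behind a thin line downstream of $e$. By the preceding argument, these vehicles draw at most $n_ez$ in total. Hence

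$$
Q^t(z)\ge C_e-n_ez\ge n_e(S^t-z)\ge S^t-z .
$$

This proves (9). Taking $z=0$ shows that $S^t\le\sigma^t$.

2) *Comparison with $y$.* Put

$$
\theta^{it}=\min\{\alpha\lambda^t,\beta z^i\},\qquad \pi^t=\max\{\alpha\lambda^t,\beta S^t\}.
$$

Whenever $\xi^{itt'}>0$, we have $\theta^{it}\le\pi^{t'}+\alpha\rho\Gamma$. This is immediate for $t=t'$. If $i$ is blocked at $t'$, it follows from $z^i\le S^{t'}$. Otherwise it follows from (5) and Proposition 1.b). Multiplying by $\xi^{itt'}$, summing, and adding the non-PEV demand gives

$$
\sum_t\Big(\alpha\lambda^tx^{0t}+\sum_i\theta^{it}x^{it}\Big)\le\sum_t\pi^t\sigma^t(y)+\alpha\rho\Gamma D. \tag{10}
$$

3) *A bound for each slot.* A slot with $\sigma^t=0$ contributes zero to both sums in (10). For any other slot, let $r=p^t$ and $s=\max\{S^t/\sigma^t,1/n\}$. By (9), $Q^t(\lambda^tz)\ge\sigma^t\varphi_{r,s}(z)$. When $s=1/n$, this uses $\varphi_{r,1/n}(z)=(1-nrz)_+$. Consequently,

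$$
\alpha\lambda^tx^{0t}+\sum_i\theta^{it}x^{it}=\beta\int_0^{\alpha\lambda^t/\beta}Q^t(z)\,dz\ \ge\ \lambda^t\sigma^t\,\beta\int_0^{\alpha/\beta}\varphi_{r,s}(z)\,dz .
$$

Also $\pi^t\le\lambda^t\max\{\alpha,\beta s/r\}$, so

$$
\pi^t\sigma^t(y)\le p^t\sigma^t(y)^2+\frac{(\pi^t)^2}{4p^t}\le p^t\sigma^t(y)^2+\frac{\lambda^t\sigma^t}4\max\Big\{\alpha,\frac{\beta s}r\Big\}^2 .
$$

Substitute both bounds in (10), and use $G\ge1/\kappa(n,\rho)$ and $\sum_t\lambda^t\sigma^t=F(x)$. This yields

$$
F(x)/\kappa(n,\rho)\le F(y)+\alpha\rho\Gamma D .
$$

Since $\alpha<2$, (8) follows. The limiting statement follows from (3) and (4). $\square$

### 3.3 From homogeneous groups to random fleets

A lower bound requires exact equilibria, and hence exactly saturated lines, although the number of vehicles of each kind is random. We achieve this by giving each kind a slot that absorbs the fluctuations.

**Definition 2.** A *pattern* consists of a tree with ratings $c_e>0$, a horizon with price coefficients and non-PEV demands, and finitely many groups. Group $\ell$ has a node, a window $W^\ell\subseteq H$, and two nonnegative profiles $X^\ell,Y^\ell$ supported on $W^\ell$, with a common sum $\bar\gamma^\ell>0$. Both $X=(X^\ell)$ and $Y=(Y^\ell)$ must respect the ratings.

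The pattern is *jammed* if every group has a *reserve slot* $o(\ell)\in W^\ell$ such that, under $X$:

1. the group is not blocked at $o(\ell)$;
2. every other slot of $W^\ell$ at which it is not blocked has a strictly higher price than $o(\ell)$;
3. every slot $t\ne o(\ell)$ with $X^{\ell t}>0$ has a strictly lower price than $o(\ell)$.

Prices, blocking and $F$ are defined by treating each group as one vehicle.

**Proposition 3.** For every jammed pattern and every $\varepsilon>0$, there is a random fleet with the same tree, horizon and price coefficients such that

$$
\liminf_{m\to\infty}\mathrm{PoA}_m\ge F(X)/F(Y)-\varepsilon\qquad(\mathbb P\text{-a.s.}).
$$

Its distribution has finite support. Every vehicle has $\gamma^i=1$ and $\underline x^i=0$, and $\overline x^i$ is the indicator of one of the windows.

**Proof.** Replace $Y$ by $(1-\delta)Y+\delta X$ for a small $\delta>0$. Then no group is blocked at its reserve slot under either profile.

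Given numbers $\eta^\ell\in[0,2\eta]$, let $X'$ and $Y'$ be obtained by adding $\eta^\ell$ to the load of group $\ell$ at $o(\ell)$. For small $\eta>0$, the following hold for all such numbers. Both profiles respect the ratings. The profile $X'$ saturates the same lines at the same slots as $X$. The price inequalities of Definition 2 hold under $X'$ with a fixed margin $\mu>0$.

Let $\Lambda=\sum_\ell(\bar\gamma^\ell+\eta)$. Assign each vehicle independently to group $\ell$ with probability $(\bar\gamma^\ell+\eta)/\Lambda$, and multiply all ratings and non-PEV demands by $m/\Lambda$. If group $\ell$ receives $m^\ell$ vehicles, then

$$
\eta^\ell:=\Lambda m^\ell/m-\bar\gamma^\ell\longrightarrow\eta\qquad(\mathbb P\text{-a.s.}).
$$

For large $m$, share the loads $(m/\Lambda)X'$ and $(m/\Lambda)Y'$ equally within each group. This gives $x,y\in\mathcal X$.

Consider a feasible deviation from $x$ by a vehicle $i$ of group $\ell$. It can add load only at unblocked slots of $W^\ell$, and remove load only where $x^{it}>0$. The marginal cost $\lambda^t+p^tx^{it}$ is within $\rho$ of the price, whereas the price margins are at least $\mu m/\Lambda$. For large $m$, load can therefore be added only where the marginal cost is at least that of $o(\ell)$, and removed only where it is at most that of $o(\ell)$. The directional derivative of the bill is nonnegative, so $x\in N$ by convexity.

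Finally, $F(x)/F(y)$ converges almost surely to $F(X')/F(Y')$ evaluated at $\eta^\ell=\eta$. This limit is within $\varepsilon$ of the original ratio if $\delta$, and then $\eta$, are small enough. $\square$

As an illustration, take one line rated $2$ and three slots with $p^t=1$ and non-PEV demand $(5,0,3)$. One group may use the first two slots and charges $(1,0,0)$. Another may use the last two and charges $(0,2,0)$. The loads $(6,2,3)$ are jammed, with the outer slots as reserves. If each group moved one unit to the next slot, the loads would be $(5,2,4)$. Hence one line and three slots already give a limiting price of anarchy of at least $49/45-\varepsilon$.

### 3.4 Price of anarchy: lower bound

**Theorem 2.** For every $n\ge1$, $\rho\ge1$ and $\varepsilon>0$, there is a random fleet satisfying Assumption 2, with $p^t\in[1,\rho]$, such that

$$
\liminf_{m\to\infty}\mathrm{PoA}_m\ge\kappa(n,\rho)-\varepsilon\qquad(\mathbb P\text{-a.s.}).
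$$

Its network consists of $n$ paths (feeders) leaving the root, its distribution has finite support, and every vehicle has $\gamma^i=1$. The horizon and the number of lines depend on $n$, $\rho$ and $\varepsilon$.

**Proof.** By Proposition 3, it suffices to construct jammed patterns whose ratio approaches $\kappa=\kappa(n,\rho)$.

1) *Optimality conditions for (6).* Let $(\alpha,\beta)$ attain (6), and put $a=\alpha/\beta$. The integral term of $G$ is the perspective of a concave function, so $G$ is concave in $(\alpha,\beta)$. Its gradient is that of the integral term minus a subgradient of the quadratic term. The gradient of the integral term is

$$
\Big(\varphi_{r,s}(a),\ \int_0^a z\,|\varphi'_{r,s}(z)|\,dz\Big).
$$

We use the following standard rule [6, Section D.4.4]. Consider finite convex functions on an open convex set, depending continuously on an index in a compact set. The subdifferential of their maximum is the convex hull of the subdifferentials of the active functions.

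Apply this rule to $-g$ at its minimizer. We obtain finitely many pairs $(r_j,s_j)$ with $G(\alpha,\beta;r_j,s_j)=1/\kappa$, weights $w_j>0$ summing to one, and subgradients $(u_j,S_jd_j)$ of $\frac14\max\{\alpha,\beta S_j\}^2$, where $S_j=s_j/r_j$. These satisfy $u_j,d_j\ge0$ and

$$
u_j+d_j=\tfrac\beta2\max\{a,S_j\},\qquad u_j=0\ \text{ if }S_j>a,\qquad d_j=0\ \text{ if }S_j<a. \tag{11}
$$

Writing $\varphi_j=\varphi_{r_j,s_j}$, stationarity reads

$$
U:=\sum_jw_j\varphi_j(a)=\sum_jw_ju_j,\qquad V:=\sum_jw_j\int_0^az|\varphi_j'(z)|\,dz=\sum_jw_jS_jd_j . \tag{12}
$$

Note that $V>0$. Integrating by parts in $G$ and averaging over $j$ gives

$$
1/\kappa=\alpha U+\beta V-\sum_jw_j(u_j+d_j)^2 .
$$

By (11), $\alpha u_j+\beta S_jd_j=2(u_j+d_j)^2$. Together with (12), this yields

$$
\sum_jw_j(u_j+d_j)^2=1/\kappa. \tag{13}
$$

2) *The profile $X$.* We first describe each feeder by a continuous position $z>0$, subject to the constraint that the load at positions in $(0,z]$ is at most $z$. To *fill a feeder up to $\zeta$* is to place load with density one on $(0,\zeta]$. The positions $z\le\zeta$ are then blocked, and all others are not. Step 5 converts this description into a finite network.

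Fix $q>1$ with $q^3\beta\le2$, which is possible by Proposition 2, and fix an integer $K$. Take $M$ so large that, for $1\le k\le K$ and all $j$,

$$
M_{kj}:=\lceil Mw_jr_jq^{-2k}\rceil\le qMw_jr_jq^{-2k}.
$$

For each level $k\in\{1,\dots,K\}$, each $j$ and each feeder $b$, create a class $(k,j,b)$ of $M_{kj}$ *main* slots with price coefficient $r_j$. In each of these slots, fill feeder $b$ up to $S_jq^k$, and every other feeder up to

$$
\frac{(1-s_j)q^k}{(n-1)r_j}\le S_jq^k .
$$

For $n=1$ we have $s_j=1$ and there is no other feeder. The PEV load of the slot is $q^k/r_j$. The part of it at positions above $zq^k$ is

$$
(q^k/r_j)\,\varphi_j(z). \tag{14}
$$

If $u_j=0$, the slot has no non-PEV demand, and its price is $q^k$. If $u_j>0$, give it non-PEV demand $(q-1)q^k/r_j$, so that its price is $q^{k+1}$.

We also create auxiliary slots, all with price coefficient one. Each main slot has its own *relay* slot, in which every feeder is filled up to $1$. It also has its own *exit* slot, with non-PEV demand $2n$ and no PEV load. Finally, a single slot $t_\infty$ has non-PEV demand $q^{K+2}$ and no PEV load.

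3) *The profile $Y$.* All PEV load changes slot, while keeping its feeder and position. The load of each relay slot moves to the corresponding exit slot. Load at position $z$ of feeder $b$, in a main slot of level $k$, moves as follows.

(a) If $z\le1$, it moves to the relay slot of that main slot.

(b) If $z>\max\{1,aq^k\}$, then for each $j$ a fraction $w_ju_j/U$ is spread evenly over the slots of the $n$ classes $(k,j,\cdot)$. If $U=0$, there is no such load.

(c) If $1<z\le aq^k$, then for each $j$ a fraction $w_jS_jd_j/V$ is spread evenly over the class $(k',j,b)$, where $S_jq^{k'-1}<z\le S_jq^{k'}$.

The fractions sum to one by (12). In (c), $d_j>0$ implies $a\le S_j\le1$, so $1\le k'\le k$.

4) *Feasibility of $Y$.* By (14), the load moved by rule (b) within level $k$ is at most $qnMq^{-k}U$. A slot of class $(k,j,b)$ therefore receives at most $q\,u_jq^k/r_j$ under this rule.

For rule (c), fix a class $(k',j,b)$ with $d_j>0$. By (14) and the symmetry among feeders, the load of feeder $b$ at positions $q^kz$ with $z$ in an interval $J$, summed over all slots of level $k$, is at most

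$$
qMq^{-k}\int_J\sum_{j'}w_{j'}|\varphi'_{j'}(z)|\,dz .
$$

The relevant intervals are $J_k=(S_jq^{k'-1-k},S_jq^{k'-k}]\cap(0,a]$. They are disjoint, and $q^{-k}\le z/(S_jq^{k'-1})$ on $J_k$. Summing over $k$, the load eligible for this class is at most $q^2MV/(S_jq^{k'})$. Multiplying by $w_jS_jd_j/V$ and dividing by $M_{k'j}$ shows that each of its slots receives at most $q^2d_jq^{k'}/r_j$.

Under $Y$, the PEV load in a slot of class $(k,j,b)$ is thus at most

$$
q^2(u_j+d_j)q^k/r_j\ \le\ \max\{a,S_j\}\,q^{k-1}, \tag{15}
$$

where we used (11), $r_j\ge1$ and $q^3\beta\le2$. By (11) and rules (b) and (c), all of this load lies at positions above the right-hand side of (15). Hence every constraint in a main slot is satisfied. In the relay and exit slots the load has density at most one, so they are feasible too.

5) *The pattern is finite and jammed.* Let $\mathcal C$ be the finite set consisting of $1$, all positive filling heights, and the numbers $aq^k$ and $S_jq^k$ for $0\le k\le K$. Make each feeder a path whose ratings are the elements of $\mathcal C$, decreasing away from the root. Connect load at position $z$ immediately behind the line with the smallest rating that is at least $z$.

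The line rated $c$ then carries exactly the load at positions in $(0,c]$. Hence both profiles remain feasible, and blocking under $X$ is as described in Step 2.

Form one group from the load with a given node, a given slot under $X$ (its source), and a given slot under $Y$ (its target). Every group is blocked at its source.

- A group moved by rule (a) or (c) is also blocked at its target. Give it the window $\{\text{source},\text{target},t_\infty\}$ and the reserve $t_\infty$, which is dearer than every main slot.
- A group moved by rule (b) has position above $aq^k$. Its source therefore has $S_j>a$, hence $u_j=0$ and price $q^k$. Its target has $u_{j'}>0$, hence $S_{j'}\le a$ and price $q^{k+1}$, and the group is not blocked there. Give it the window $\{\text{source},\text{target}\}$, with the target as reserve.
- A group leaving a relay slot moves from price $n$ to an unblocked slot of price $2n$. Its window and reserve are chosen as in the preceding case.

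All conditions of Definition 2 hold.

6) *Costs.* The main slots give $F(X)\ge nMK$. There are at most $qnM\rho/(q^2-1)$ main slots, and each relay–exit pair costs at most $10n^2$ under $Y$. By (15),

$$
\frac{F(Y)}{F(X)}\le q\sum_jw_j\big(q^2(u_j+d_j)+q-1\big)^2+\frac{10\,n^2q\rho}{(q^2-1)K}+\frac{q^{2K+4}}{nMK}.
$$

Let $M\to\infty$, then $K\to\infty$, and then $q\downarrow1$. By (13), the right-hand side tends to $1/\kappa$. $\square$

Theorems 1 and 2 identify $\kappa(n,\rho)$ as the exact worst case. In particular, branching below the substation cannot raise the worst case above that of $n$ separate feeders.

**Remark 1.** Time invariance of the limits cannot be dropped, even for one line and $p^t=1$. For an integer $L$, take $L$ saturated slots rated $L$ and $L^2$ saturated relay slots rated $1$. Add $L^2$ exit slots with non-PEV demand $2$, and a slot $t_\infty$ with non-PEV demand $2L$, all rated $1$. Move the load of the first slots to the relay slots, and the relay load to the exit slots, with windows as in Step 5. This pattern is jammed, with $F(X)\ge L^3$ and $F(Y)=14L^2$. The proof of Proposition 3 applies unchanged, so no finite bound exists for time-varying limits.

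## 4 Effect of plug-in intervals

The windows used in Theorem 2 need not be intervals. We now consider vehicles that are plugged in once.

**Assumption 3.** a) For all $t$, $p^t=1$. For each $i$ there is an interval $W^i\subseteq H$ such that $\overline x^{it}$ is constant on $W^i$ and zero outside it. b) Every $W^i$ starts at the first slot of $H$.

### 4.1 Bounds independent of the network

**Theorem 3.** Consider Assumptions 1 and 3.a), on any radial network. Every $x\in N$ satisfies

$$
F(x)\le16F^\star+8\Gamma D .
$$

If Assumption 3.b) also holds, then $F(x)\le4F^\star+4\Gamma D$. Under Assumption 2, $\limsup_m\mathrm{PoA}_m$ is therefore almost surely at most $16$ and $4$, respectively.

**Proof.** Let $\omega=1$ if Assumption 3.b) holds, and $\omega=2$ otherwise. Fix $y\in\mathcal X$ and write $\sigma^t=\sigma^t(x)$. For a slot $t$ and $0\le z<\sigma^t$, let

$$
T=\{t'\in H:\ \sigma^{t'}+\Gamma\le z\}.
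$$

Note that $t\notin T$. We claim that

$$
\sum_i\sum_{t'\in T}\xi^{itt'}\le\omega z. \tag{16}
$$

For $t^*\in T$, let $J(t^*)$ be the set of vehicles with $x^{it}>\underline x^{it}$ and $t^*\in W^i$. Since $\sigma^t>\sigma^{t^*}+\Gamma$, Proposition 1.b) with $\rho=1$ shows that each of them is either blocked at $t^*$ or charges there at its maximum rate.

The vehicles blocked at $t^*$ are those behind the most upstream saturated lines. These lines serve disjoint sets of vehicles, so by (2) the blocked vehicles draw in total no more at $t$ than at $t^*$. Every other vehicle of $J(t^*)$ has $x^{it}\le x^{it^*}$. Therefore

$$
\sum_{i\in J(t^*)}x^{it}\le\sigma^{t^*}\le z .
$$

By (5), a vehicle contributing to (16) has $x^{it}>\underline x^{it}$, and its interval contains both $t$ and a slot of $T$. The interval thus contains the nearest slot of $T$ before $t$ or the nearest one after $t$. Under Assumption 3.b), it contains the earliest slot of $T$. So $\omega$ sets $J(t^*)$ cover all contributing vehicles, which proves (16).

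Integrating (16) over $z$ gives

$$
x^{0t}\sigma^t+\sum_{i,t'}\xi^{itt'}(\sigma^{t'}+\Gamma)\ge\int_0^{\sigma^t}(\sigma^t-\omega z)_+\,dz=\frac{(\sigma^t)^2}{2\omega}.
$$

Summing over $t$, we obtain

$$
\frac{F(x)}{2\omega}\le\sum_t\sigma^t\,\sigma^t(y)+\Gamma D\le\frac{F(x)}{4\omega}+\omega F(y)+\Gamma D .
$$

Hence $F(x)\le4\omega^2F(y)+4\omega\Gamma D$. The limiting statements follow from (3) and (4). $\square$

### 4.2 Lower bounds with one and two feeders

**Theorem 4.** Let $\varepsilon>0$.

a) There is a random fleet on one feeder, satisfying Assumptions 2, 3.a) and 3.b), with $\liminf_m\mathrm{PoA}_m\ge4-\varepsilon$ ($\mathbb P$-a.s.).

b) There is a random fleet on two feeders, satisfying Assumptions 2 and 3.a), with $\liminf_m\mathrm{PoA}_m\ge3+2\sqrt2-\varepsilon$ ($\mathbb P$-a.s.).

**Proof.** We construct jammed patterns with interval windows and apply Proposition 3. Let $c_1=1$ and $c_{k+1}=c_k(1-\frac1{2k})$, so that $c_k\sim(\pi k)^{-1/2}$ by Wallis' formula. For a large $K$, put $\Delta_k=c_k-c_{k+1}=c_k/(2k)$ for $k<K$, and $\Delta_K=c_K$.

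a) The feeder has ratings $c_1>\dots>c_K$, and $H=\{0,\dots,5K\}$. The non-PEV demand is $3$ at slot $0$, $2c_K$ at slot $3K+1$, $3c_K$ at all later slots, and zero elsewhere.

For $k\le K$, group $k$ is connected immediately behind the line rated $c_k$. Under $X$ it charges $\Delta_k$ in each of the slots $1,\dots,k$. Its window is $\{0,\dots,k\}$ for $k<K$, and $\{0,\dots,3K\}$ for $k=K$. A relay group, connected behind the line rated $c_K$, has window $H$ and charges $c_K$ in each of the slots $K+1,\dots,3K$.

At a slot $t\in\{1,\dots,K\}$, the line rated $c_k$ carries $c_{\max\{k,t\}}$. Each group $k$ is therefore blocked throughout its window except at slot $0$, which is its reserve. The relay group is blocked at slots $1,\dots,3K$, and its reserve is slot $3K+1$. The pattern is jammed.

Under $Y$, group $k<K$ charges its whole demand $k\Delta_k=c_k/2$ at slot $k$. Group $K$ spreads evenly over the slots $K+1,\dots,3K$, and the relay group over $3K+1,\dots,5K$. This respects all ratings. Since $Kc_K^2$ is bounded,

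$$
F(X)=\sum_{k\le K}c_k^2+O(1),\qquad F(Y)=\tfrac14\sum_{k\le K}c_k^2+O(1).
$$

The sum is asymptotic to $\pi^{-1}\ln K$, so the ratio tends to $4$.

b) Let $\vartheta=(\sqrt2-1)^2$ and $H=\{-5K,\dots,5K\}$. On the first feeder use the groups of part a), but let group $k$ also charge $\Delta_k$ in each of the slots $-\lfloor\vartheta k\rfloor,\dots,-1$, and extend its window to include them. On the second feeder use the mirror image under $t\mapsto-t$. Mirror the non-PEV demand as well, keeping the value $3$ at slot $0$.

Whenever group $k$ charges, so do groups $k+1,\dots,K$ of its feeder, so it is blocked there. The load at such a slot is at most $2$. The pattern is thus jammed, with the same reserves and their mirror images.

For $1\le t\le\vartheta K$, the load at each of the slots $\pm t$ is $c_t+c_{\lceil t/\vartheta\rceil}$. Hence

$$
F(X)\ge(2+o(1))\,(1+\sqrt\vartheta)^2\,\pi^{-1}\ln K .
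$$

Define $Y$ as in part a), and symmetrically on the second feeder. Group $k<K$ now places at most $(1+\vartheta)c_k/2\le c_k$ in its slot. Group $K$ still places at most $c_K$ in each of its $2K$ slots. So $Y$ is feasible, and

$$
F(Y)\le(2+o(1))\,\tfrac14(1+\vartheta)^2\,\pi^{-1}\ln K .
$$

The limiting ratio is at least $4(1+\sqrt\vartheta)^2/(1+\vartheta)^2=3+2\sqrt2$. $\square$

Unused feeders can be added to either example. Under Assumptions 2, 3.a) and 3.b), the worst limiting price of anarchy is therefore exactly $4$ for every $n$.

## 5 Concluding remarks

We determined how far the asymptotic efficiency theorem of [4] extends to radial networks with time-invariant line limits proportional to the fleet size. It remains true for the best equilibrium. For the worst equilibrium, the sharp guarantee changes from $1$ to $\kappa(n,\rho)$, which grows as $\frac43(n\rho)^{4/3}$. A large population therefore does not remove the need for a mechanism, such as congestion pricing, that selects among equilibria.

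One constant is left open. Under Assumption 3.a) and for $n\ge2$, we have only shown that the worst case lies between $3+2\sqrt2$ and $\min\{16,\kappa(n,1)\}$. The tight examples also use long horizons, and the worst case for a prescribed horizon remains to be found. Voltage constraints, which weight vehicles by their location, are not covered by our arguments.
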